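# A Short Proof of Strong Convergence for a Split Null Point and Generalized Mixed Equilibrium Algorithm in Real Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of the strong convergence theorem of Oyewole and Mewomo for a viscosity algorithm that solves a split null point problem together with a generalized mixed equilibrium problem. We assume that the data are monotone, that a common solution exists and that the algorithm is defined from every starting point. The parameter conditions are weaker than the original ones. The proof uses one energy inequality and one weak limit. It needs no preliminary boundedness lemma, no auxiliary convergence lemma for real sequences and no division into cases. We also check that the algorithm is always defined when the operators are maximal monotone and the usual convexity and continuity conditions hold.

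**Keywords:** split null point problem; generalized mixed equilibrium problem; monotone operator; viscosity approximation; strong convergence; Hilbert space

**MSC:** 47H05; 47H09; 47J25

## 1. Introduction

Let $H_1$ and $H_2$ be real Hilbert spaces and let $C\subset H_1$ be nonempty, closed and convex. Given $F:C\times C\to\mathbb R$, $g:C\to H_1$ and a proper function $\phi:H_1\to\mathbb R\cup\{+\infty\}$, the Generalized Mixed Equilibrium Problem (GMEP) asks for $x\in C$ with $\phi(x)<\infty$ and

$$F(x,y)+\langle g(x),y-x\rangle+\phi(y)-\phi(x)\ge0\qquad\forall y\in C.\tag{1}$$

We write $GMEP(F,g,\phi)$ for its solution set. The choice $g=0$, $\phi=0$ gives the equilibrium problem of Blum and Oettli [1].

The Split Null Point Problem (SNPP) of Byrne et al. [2] extends the split feasibility problem of Censor and Elfving [3]. Given a bounded linear operator $L:H_1\to H_2$ and monotone operators $A_i$ on $H_1$ and $B_i$ on $H_2$, its version for finite families asks for $x\in H_1$ with

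$$0\in A_ix\quad\text{and}\quad 0\in B_i(Lx),\qquad i=1,\dots,N.\tag{2}$$

Let $\Omega$ be the set of common solutions of (1) and (2).

Oyewole and Mewomo [4] approximated a point of $\Omega$ by combining resolvent steps, a stepsize in the style of López et al. [5] that does not involve $\|L\|$, and the viscosity method of Halpern [6] and Moudafi [7]. Their proof of strong convergence [4, Theorem 1] first bounds the iterates and compares resolvents with different parameters. It then splits into two cases, which are closed by the lemma of Xu [8] and the index construction of Maingé [9].

Shorter routes to theorems of this kind are known. Saejung and Yotkaew [10] and He and Yang [11] packaged the case analysis in lemmas on real sequences. Related recent arguments appear in [12, Lemma 3.1] and [13]. The closest general theorem we know is that of Aoyama and Kohsaka [14], on viscosity iterations for sequences of quasinonexpansive mappings. To apply it, one must verify strong quasinonexpansiveness and a demiclosedness condition for the composite mappings. Cegielski et al. [15] studied how such properties pass to products. These routes move part of the work into auxiliary results, which leads to two questions.

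1. Can the theorem of [4] be proved directly, without those auxiliary results and without a separate proof of boundedness?
2. Can the limit be identified by one argument that serves the equilibrium problem and all the null point problems at once?

We answer both questions affirmatively, under assumptions (A1)–(A3) of Section 3, which cover those of [4]. For the first, we examine only the steps at which the squared error fails to shrink by a prescribed factor. At these steps a single inequality gives boundedness, small residuals and the final contradiction. For the second, we describe $\Omega$ by affine inequalities, which pass to weak limits immediately. This description is justified by starting the algorithm at a point that satisfies the inequalities and observing that it does not move.

Several ingredients are borrowed. The idea of examining the indices where descent fails comes from Maingé [9]. Testing a point against the graph of a monotone operator goes back to Minty [16]. The operator associated with a bifunction was studied by Aoyama et al. [17], and the telescoping estimate for a product of mappings is standard [15, Fact 2.8]. Our contribution is the shortened argument assembled from them.

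## 2. Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. The metric projection $P_D$ onto a nonempty closed convex subset $D$ of a real Hilbert space $H$ is nonexpansive and satisfies

$$\langle x-P_Dx,\,q-P_Dx\rangle\le0\qquad\forall x\in H,\ q\in D.\tag{3}$$

An operator $T:H\to2^H$ is monotone if $\langle w-w',v-v'\rangle\ge0$ whenever $w\in Tv$ and $w'\in Tv'$. In that case, for $x\in H$ and $\lambda>0$, there is at most one $y$ with $(x-y)/\lambda\in Ty$. When it exists, we call it the resolvent $J^T_\lambda x$. Put

$$Z(T)=\{q\in H:\ \langle w,v-q\rangle\ge0\ \text{ whenever } w\in Tv\}.$$

This set is defined by affine inequalities in $q$, so it is closed and convex. By monotonicity it contains $T^{-1}(0)$.

**Lemma 1.** *Let $T:H\to2^H$ be monotone and let $\lambda>0$.*

(i) *If $q\in Z(T)$ and $y=J^T_\lambda x$, then $\|y-q\|^2+\|x-y\|^2\le\|x-q\|^2$.*

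(ii) *If $q\in Z(T)$ and $J^T_\lambda q$ exists, then $J^T_\lambda q=q$ and $0\in Tq$.*

(iii) *If $w_n\in Ty_n$, $w_n\to0$ and $y_n\rightharpoonup q$, then $q\in Z(T)$.*

**Proof.** In (i), the definition of $Z(T)$ gives $\langle x-y,y-q\rangle\ge0$, and the claim follows by expanding $\|(x-y)+(y-q)\|^2$. For (ii), take $x=q$ in (i). For (iii), fix $w\in Tv$ and let $n\to\infty$ in $\langle w-w_n,v-y_n\rangle\ge0$. □

The customary conditions on $F$ are as follows, for all $x,y,z\in C$:

- (C1) $F(x,x)=0$;
- (C2) $F(x,y)+F(y,x)\le0$;
- (C3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;
- (C4) $F(x,\cdot)$ is convex and lower semicontinuous.

Let $K=\{x\in C:\phi(x)<\infty\}$. For $u,y\in K$, let

$$\Theta(u,y)=F(u,y)+\langle g(u),y-u\rangle+\phi(y)-\phi(u).$$

Define $Mu=\emptyset$ for $u\notin K$, and

$$Mu=\{w\in H_1:\ \Theta(u,y)\ge\langle w,y-u\rangle\ \ \forall y\in K\}\qquad\text{for }u\in K.$$

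By definition, $M^{-1}(0)=GMEP(F,g,\phi)$.

**Lemma 2.** *If $F$ satisfies (C2) and $g$ is monotone, then $M$ is monotone.*

**Proof.** If $w\in Mu$ and $w'\in Mu'$, then $-\langle w-w',u-u'\rangle\le\Theta(u,u')+\Theta(u',u)\le0$. □

## 3. Main Result

Let $h:H_1\to H_1$, and write $\Phi_n^A=J^{A_N}_{\lambda_{N,n}}\circ\cdots\circ J^{A_1}_{\lambda_{1,n}}$ and $\Phi_n^B=J^{B_N}_{\lambda_{N,n}}\circ\cdots\circ J^{B_1}_{\lambda_{1,n}}$. Starting from $x_0\in H_1$, the algorithm of [4] finds $u_n\in K$, $z_n$ and $x_{n+1}$ such that

$$\begin{cases}F(u_n,y)+\langle g(u_n),y-u_n\rangle+\phi(y)-\phi(u_n)+\frac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0\quad\forall y\in C,\\[2pt] z_n=u_n-\gamma_nL^*e_n,\quad\text{where } e_n=(I-\Phi_n^B)Lu_n,\\[2pt] x_{n+1}=\alpha_nh(z_n)+(1-\alpha_n)\Phi_n^Az_n.\end{cases}\tag{4}$$

The stepsize is $\gamma_n=\theta_n\|e_n\|^2/\|L^*e_n\|^2$ if $L^*e_n\ne0$. If $L^*e_n=0$, the value of $\gamma_n$ does not affect $z_n$, and we take $\gamma_n=1$. We make the following assumptions.

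- **(A1)** $F$ satisfies (C2), the operators $g$, $A_i$, $B_i$ are monotone, and $h$ is a contraction with constant $c\in[0,1)$.
- **(A2)** $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. There are $a,\lambda>0$ with $a\le\theta_n\le1$, $r_n\ge\lambda$ and $\lambda_{i,n}\ge\lambda$ for all $i,n$.
- **(A3)** $\Omega\ne\emptyset$, and (4) defines a sequence for every $x_0\in H_1$.

The second part of (A3) is presupposed in the statement of [4, Theorem 1]. Corollary 1 below verifies it under the standard hypotheses.

The first line of (4) says exactly that $u_n=J^M_{r_n}x_n$. We name the results of the other resolvent steps:

$$v_n^0=Lu_n,\quad v_n^i=J^{B_i}_{\lambda_{i,n}}v_n^{i-1},\qquad y_n^0=z_n,\quad y_n^i=J^{A_i}_{\lambda_{i,n}}y_n^{i-1}\qquad(1\le i\le N).$$

Thus $e_n=v_n^0-v_n^N$. We collect all the residuals in

$$d_n=\|x_n-u_n\|^2+\gamma_n\sum_{i=1}^N\|v_n^{i-1}-v_n^i\|^2+\sum_{i=1}^N\|y_n^{i-1}-y_n^i\|^2 .$$

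The only properties of the stepsize that we use are

$$\gamma_n\|L^*e_n\|^2\le\|e_n\|^2\qquad\text{and}\qquad\gamma_n\ge\frac{a}{1+\|L\|^2}.\tag{5}$$

**Lemma 3.** *Assume (A1)–(A3).*

(i) *$\Omega=\{q\in Z(M):\ q\in Z(A_i)\text{ and }Lq\in Z(B_i)\text{ for all }i\}$. In particular, $\Omega$ is closed and convex.*

(ii) *For every $p\in\Omega$ and every $n$, we have $\|z_n-p\|\le\|u_n-p\|\le\|x_n-p\|$ and*

$$\|y_n^N-p\|^2+d_n\le\|x_n-p\|^2,\qquad\|z_n-u_n\|^2\le Nd_n.\tag{6}$$

**Proof.** (i) The set on the right contains $\Omega$. Conversely, take $q$ in that set and start (4) at $x_0=q$. Lemma 1(ii) gives $u_0=q$ and $0\in Mq$. Applied in turn to $B_1,\dots,B_N$, it gives $v_0^i=Lq$ and $0\in B_i(Lq)$, so $z_0=q$. Applied in turn to $A_1,\dots,A_N$, it gives $y_0^i=q$ and $0\in A_iq$. Hence $q\in\Omega$.

(ii) By (5) and $v_n^N=v_n^0-e_n$,

$$\begin{aligned}\|z_n-p\|^2-\|u_n-p\|^2&=\gamma_n^2\|L^*e_n\|^2-2\gamma_n\langle e_n,v_n^0-Lp\rangle\\&\le\gamma_n\big(\|e_n\|^2-2\langle e_n,v_n^0-Lp\rangle\big)\\&=\gamma_n\big(\|v_n^N-Lp\|^2-\|v_n^0-Lp\|^2\big).\end{aligned}$$

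Applying Lemma 1(i) to each resolvent step and telescoping, we obtain

$$\begin{aligned}\|u_n-p\|^2&\le\|x_n-p\|^2-\|x_n-u_n\|^2,\\ \|z_n-p\|^2&\le\|u_n-p\|^2-\gamma_n\textstyle\sum_i\|v_n^{i-1}-v_n^i\|^2,\\ \|y_n^N-p\|^2&\le\|z_n-p\|^2-\textstyle\sum_i\|y_n^{i-1}-y_n^i\|^2.\end{aligned}$$

These give the norm comparisons and, when added, the first inequality in (6). Finally, $\|z_n-u_n\|^2\le\gamma_n\|e_n\|^2\le Nd_n$ by (5) and the Cauchy–Schwarz inequality. □

**Theorem 1.** *Assume (A1)–(A3). For every $x_0\in H_1$, the sequences $\{x_n\}$, $\{u_n\}$ and $\{z_n\}$ generated by (4) converge strongly to the unique point $p\in\Omega$ with $p=P_\Omega h(p)$.*

**Proof.** By Lemma 3(i), $P_\Omega h$ is a well-defined contraction, so it has a unique fixed point $p$. Put

$$s_n=\|x_n-p\|^2,\qquad w=h(p)-p,\qquad\kappa=\tfrac12(1-c^2).$$

We have $x_{n+1}-p-\alpha_nw=\alpha_n(h(z_n)-h(p))+(1-\alpha_n)(y_n^N-p)$. By convexity of $\|\cdot\|^2$ and Lemma 3(ii), the squared norm of this vector is at most $\alpha_nc^2s_n+(1-\alpha_n)(s_n-d_n)$. Expanding the square on the left gives

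$$s_{n+1}+(1-\alpha_n)d_n\le(1-2\kappa\alpha_n)s_n+2\alpha_n\langle w,x_{n+1}-p\rangle.\tag{7}$$

Fix $\varepsilon>0$. We claim that, for all $n$ from some index $m$ on,

$$s_{n+1}\le\max\{\varepsilon,\ (1-\kappa\alpha_n)s_n\}.\tag{8}$$

Suppose that (8) fails for infinitely many $n$, and consider only those $n$ for the rest of this argument. Then $(1-2\kappa\alpha_n)s_n\le(1-\kappa\alpha_n)^2s_n\le(1-\kappa\alpha_n)s_{n+1}$, so (7) becomes

$$\kappa\|x_{n+1}-p\|^2+\frac{1-\alpha_n}{\alpha_n}\,d_n\le2\langle w,x_{n+1}-p\rangle.\tag{9}$$

This forces $\|x_{n+1}-p\|\le2\|w\|/\kappa$, and therefore $d_n\to0$. Since $s_n\le2s_{n+1}$, the points $z_n$ and $y_n^N$ are bounded by Lemma 3(ii). Hence $x_{n+1}-y_n^N=\alpha_n(h(z_n)-y_n^N)\to0$.

Pass to a subsequence with $x_{n+1}\rightharpoonup q$. Since $d_n\to0$, (5) and (6) show that $u_n\rightharpoonup q$, $y_n^i\rightharpoonup q$ and $v_n^i\rightharpoonup Lq$ for every $i$. They also show, together with (A2), that the vectors

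$$\frac{x_n-u_n}{r_n}\in Mu_n,\qquad\frac{y_n^{i-1}-y_n^i}{\lambda_{i,n}}\in A_iy_n^i,\qquad\frac{v_n^{i-1}-v_n^i}{\lambda_{i,n}}\in B_iv_n^i$$

tend to $0$. Thus $q\in\Omega$ by Lemmas 1(iii) and 3(i). As $s_{n+1}>\varepsilon$, (9) and (3) now give $\kappa\varepsilon\le2\langle w,q-p\rangle\le0$. This contradiction proves (8).

Iterating (8) yields

$$s_{n+1}\le\max\Big\{\varepsilon,\ s_m\prod_{k=m}^n(1-\kappa\alpha_k)\Big\}\qquad\text{for all }n\ge m.$$

The product tends to $0$ because $\sum\alpha_k=\infty$. Since $\varepsilon$ was arbitrary, $x_n\to p$. By Lemma 3(ii), $u_n\to p$ and $z_n\to p$ as well. □

**Remark 1.** Theorem 1 contains [4, Theorem 1]. There $h=\nabla f$, the mapping $g$ is $\beta$-inverse strongly monotone and hence monotone, $F$ satisfies (C1)–(C4), and $\phi$ is lower semicontinuous. The parameters also have the upper bounds $\sup\theta_n<1$, $\lambda_{i,n}<1$ and $\sup r_n<2\beta$, which are not needed above. In writing (4), we let $y$ range over $C$, where $F$ is defined, and we read the compositions as running over all $N$ operators, as in [4, Corollary 2].

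The proof of the convergence theorem is now complete. For completeness, we also show that the algorithm is defined under the standard hypotheses. This is a known existence argument (compare [1,17]), and it uses two classical results.

- *Minty's theorem* [16]. If $T$ is maximal monotone on a real Hilbert space, then $J^T_\lambda x$ exists for all $x$ and all $\lambda>0$.
- *Fan's lemma* [18]. Let $K$ be a nonempty subset of a Hausdorff topological vector space, and let $G(y)$, $y\in K$, be compact sets. If $\operatorname{conv}\{y_1,\dots,y_k\}\subset\bigcup_jG(y_j)$ for all $y_1,\dots,y_k\in K$, then $\bigcap_{y\in K}G(y)\ne\emptyset$.

**Corollary 1.** *Assume (A1), (A2) and $\Omega\ne\emptyset$. Suppose also that $F$ satisfies (C1)–(C4), $\phi$ is convex and lower semicontinuous, $g$ is continuous, and all $A_i$, $B_i$ are maximal monotone. Then (4) defines a sequence for every $x_0\in H_1$, and this sequence converges strongly to $p=P_\Omega h(p)$.*

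**Proof.** By Theorem 1 and Minty's theorem, it suffices to show that $J_r^Mx$ exists for all $x\in H_1$ and $r>0$. For $y\in K$, put

$$G(y)=\{u\in K:\ r\,\Theta(y,u)+\langle u-y,u-x\rangle\le0\}.$$

The function $\Theta(y,\cdot)$, extended by $+\infty$ outside $K$, is proper, convex and lower semicontinuous. It therefore has a continuous affine minorant. So $G(y)$ is bounded, closed and convex, and hence weakly compact.

If $u=\sum_jt_jy_j$ is a convex combination of points of $K$, then

$$\sum_jt_j\Theta(y_j,u)\le\sum_{j,k}t_jt_k\Theta(y_j,y_k)\le0\qquad\text{and}\qquad\sum_jt_j\langle u-y_j,u-x\rangle=0.$$

Thus $u\in G(y_j)$ for some $j$, and Fan's lemma gives a point $u\in\bigcap_{y\in K}G(y)$.

For $y\in K$ and $0<t<1$, let $y_t=u+t(y-u)$. Since $u\in G(y_t)$,

$$0=\Theta(y_t,y_t)\le t\,\Theta(y_t,y)+(1-t)\Theta(y_t,u)\le t\,\Theta(y_t,y)+\frac{t(1-t)}r\langle y-u,u-x\rangle.$$

Divide by $t$ and let $t\downarrow0$. By (C3), the continuity of $g$ and the lower semicontinuity of $\phi$, we get $\Theta(u,y)+\frac1r\langle y-u,u-x\rangle\ge0$. Hence $u=J_r^Mx$. □

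**Remark 2.** The algorithm in [4] is stated with $g(u_n)$, but its proof uses a forward step with $g(x_n)$. Corollary 1 also holds when $g(x_n)$ replaces $g(u_n)$ in (4), provided that $g:H_1\to H_1$ satisfies $\langle g(x)-g(y),x-y\rangle\ge\beta\|g(x)-g(y)\|^2$ and $r_n\le b<2\beta$.

To see this, let $M_0$ be the operator $M$ built with $g=0$, so that $M=M_0+g$. Now $u_n=J^{M_0}_{r_n}(x_n-r_ng(x_n))$, and $-g(p)\in M_0p$ for $p\in\Omega$. With $\delta_n=g(x_n)-g(p)$, the monotonicity of $M_0$ gives

$$\langle x_n-u_n,u_n-p\rangle\ge r_n\langle\delta_n,u_n-p\rangle\ge r_n\big(\beta\|\delta_n\|^2-\|\delta_n\|\,\|x_n-u_n\|\big)\ge-\frac b{4\beta}\|x_n-u_n\|^2 .$$

So Lemma 3(ii) holds once the first term of $d_n$ is multiplied by $1-b/(2\beta)>0$. Lemma 3(i) is a statement about the data and remains valid. In the proof of Theorem 1, use the vector $(x_n-u_n)/r_n+g(u_n)-g(x_n)\in Mu_n$, which tends to $0$ because $g$ is Lipschitz. Nothing else changes.

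## 4. Numerical Example

The iterates in both examples can be computed exactly.

**Example 1.** Let $H_1=C=\mathbb R^3$, $H_2=\mathbb R$, $N=1$, $F=0$ and $\phi=0$. For $x=(\xi,\eta,\zeta)$, put

$$g(x)=(\xi,0,0),\qquad A_1x=(\xi,\eta,0),\qquad Lx=\eta,\qquad h(x)=(1,1,1),$$

and let $B_1=I$. Then $\Omega$ is the $\zeta$-axis and $p=(0,0,1)$. Choose $r_n=1$, $\lambda_{1,n}=\theta_n=\frac12$ and $\alpha_n=\frac1{n+2}$. The steps from $x_n$ to $y_n^1$ act as $(\xi,\eta,\zeta)\mapsto(\frac13\xi,\frac59\eta,\zeta)$. From $x_0=0$, induction gives

$$x_n=\frac1{n+1}\Big(\tfrac32\big(1-3^{-n}\big),\ \tfrac94\big(1-(5/9)^n\big),\ n\Big)\to p.$$

**Example 2.** For operators that are merely monotone, it is not enough that (4) be defined from one starting point. Let $H_1=H_2=C=\mathbb R$, $L=I$ and $N=1$, and let $F$, $g$, $\phi$, $h$ and $B_1$ vanish identically. Put $A_1x=\{0\}$ for $x>0$ and $A_1x=\emptyset$ otherwise. Then $\Omega=(0,\infty)$. From $x_0=1$, the algorithm is defined and gives $x_{n+1}=(1-\alpha_n)x_n$, which tends to $0\notin\Omega$.

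## 5. Conclusions

Under (A1)–(A3), we proved the strong convergence theorem of [4] using only monotonicity and elementary Hilbert space facts. Inequality (9) replaces the boundedness lemma, the convergence lemmas for real sequences and the case analysis. Lemma 3(i) replaces the comparison of resolvents and the separate limit arguments for the equilibrium and null point problems. Maximality, convexity of $\phi$, continuity of $g$ and conditions (C1), (C3) and (C4) serve only to ensure that the algorithm is defined from every starting point.
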